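\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{One feature set for all rough streams: learning the statistics of a noisy system at an almost parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin, Lyons and Ni proposed to learn an unknown system by regressing the signature of its output linearly on a fixed feature set of its input stream. Their universality theorem shows that this is possible. It leaves open whether the number of features can be small enough for the method to be statistically efficient.

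We show that it can be, for inputs of any roughness, provided the system has noise of its own. We construct one sequence of features, depending only on the dimension of the stream. For every system with smooth bounded coefficients whose unobserved noise satisfies a uniform H\"ormander condition, the first $D$ features approximate the conditional expected signature of the output with an error smaller than any power of $1/D$. This holds uniformly on bounded sets of geometric rough paths of any H\"older exponent. It also holds for the conditional law of the state, in total variation. For every $\delta\in(0,1)$, least squares on $n^{\delta}$ features and $n$ samples then has risk at most $n^{-1+\delta+o(1)}$. Admissible inputs include fractional Brownian motion with $H>1/4$.

The main tool is a sparse form of the multiplicative sewing lemma. Two examples mark the limits of the result. Without noise, no feature set achieves any polynomial rate. With noise, truncating the signature by level does not achieve one either.
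\end{abstract}

\section{Introduction}
\subsection{Motivation: the cost of a universal feature set}
In the expected signature model of \cite{LLN}, a stream $X$ acts on an unknown system and produces a random stream $Y$. One describes the conditional law of $Y$ by its conditional expected signature, and estimates this by linear regression on features of $X$. The features are chosen before the system is seen. The hope expressed in \cite{LLN} is that few of them will do, even when $X$ is highly oscillatory.

The Stone--Weierstrass argument gives no support to this hope, and a simple count speaks against it. To follow a rough stream accurately one cuts time into $k$ short intervals. The response is a nonlinear function of what happens on all of them. Making it linear seems to need products of local features, one from each interval, and there are exponentially many in $k$.

\subsection{Noisy systems}
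We consider systems with a hidden state $\xi$ that is driven both by the stream and by an unobserved Brownian motion $B$. Writing $Z=(X,B)$, they have the form
\begin{equation}\label{system}
d\xi_t=\sum_i V_i(\xi_t)\circ dZ^i_t,\qquad dY_t=\sum_i U_i(\xi_t)\circ dZ^i_t .
\end{equation}
A drift is included by letting one coordinate of $X$ be time. We assume that the vector fields multiplying $B$, together with their brackets, span the state space.

For such systems the count above is misleading. Theorem \ref{main} shows that $\varepsilon^{-o(1)}$ features give accuracy $\varepsilon$. The same sequence of features serves all coefficients, all dimensions of state and noise, all levels of the output signature and all degrees of roughness of $X$. Theorem \ref{regression} deduces that least squares attains every power of $n$ short of the parametric rate $1/n$.

The proof has two parts. On an interval of length $h$, the noise erases all detail below a fixed power of $h$. As a result the transition operator can be computed to accuracy $h^M$ from $O(h^{-b})$ features, where $M$ is arbitrary and \emph{$b$ does not depend on $M$}. We then replace the product of these local approximations over a fine partition by a short signed sum of products over partitions with very few cells.

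The results are asymptotic. The constants are large, and we make no claim about performance at practical sample sizes.

\subsection{Literature review on rates for signature regression}
Regression on the truncated signature is analysed by Fermanian \cite{Fer} when the truncated model is exact, and by Bleistein et al.\ \cite{BFJG} for controlled differential equations. Horvath et al.\ \cite{HSSWZ} prove a sharp approximation rate for a class of integral functionals of diffusions. It is a power of the truncation level, hence logarithmic in the number of features. For analytic coefficients they obtain a fixed power of that number. Bayer and Kellermann \cite{BK} obtain excess risk $n^{-1/2}$ for signature kernel ridge regression, assuming that the target lies in the reproducing kernel space. Ferrucci, Perr\'ee and Lyons \cite{FPL} study descriptions of a path by truncated signatures on several intervals. In filtering, Lototsky \cite{Lot} separates the observation from the system by a Wiener chaos expansion. We know of no earlier superpolynomial approximation rate by a fixed feature set for a general class of nonlinear systems with rough inputs.

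Several ideas below have precedents. Lemma \ref{sewing} starts from the multiplicative sewing argument of \cite{Lyons,FDM} and truncates it in the manner of Smolyak's sparse grids \cite{Smo}. Signed combinations of schemes on locally refined grids were used by Alfonsi and Bally \cite{AB} to raise the order of weak approximations. The meaning we give to \eqref{system} comes from Crisan, Diehl, Friz and Oberhauser \cite{CDFO}. Krylov \cite{Kry} showed that H\"ormander smoothing needs no regularity in time. Fatollah Pour and Ashtiani \cite{PA} showed, for recurrent networks, that internal noise can lower sample complexity.

\subsection{The outline of the paper}
Section \ref{prelim} defines the streams and the systems. Section \ref{features} proves the sparse sewing lemma and constructs the features. Section \ref{model} proves the approximation and regression theorems, and Section \ref{examples} gives the two lower bounds. The published results that we use are stated in Appendix \ref{facts}.

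\section{Preliminaries}\label{prelim}
\subsection{Streams and signatures}
Time runs over $[0,1]$. Intervals are closed and have positive length, and we call them \emph{disjoint} if their interiors are. We write $S(X)_I$ for the signature of $X$ over $I$, $S^w(X)_I$ for its coordinate at the word $w$, and $T^m(\R^k)$ for the tensor algebra truncated at level $m$.

\begin{definition}[Stream]
Let $p\ge1$. A \emph{$p$-stream} is a weakly geometric $1/p$-H\"older rough path $X$ in $\R^d$. We denote by $\omega(I)$ the $p$-th power of its homogeneous $p$-variation on $I$, and by $K(X)$ one plus its homogeneous $1/p$-H\"older norm. We denote by $N(X)$ the least number of cells in a partition of $[0,1]$ with $\omega\le1$ on each cell.
\end{definition}

The control $\omega$ is superadditive and $\omega(I)\le K(X)^p|I|$. In particular $1\le N(X)\le\lceil K(X)^p\rceil$. Every $p$-stream is a limit of smooth paths in the $1/p'$-H\"older rough path metric, for each $p'>p$. Continuity in $X$ refers to these metrics.

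Let $B$ be a Brownian motion in $\R^{d'}$. The \emph{joint signature} of $Z=(X,B)$ is $\bZ_{[s,t]}=H_t\otimes S(X)_{[s,t]}$, where $H_s=1$ and
\begin{equation}\label{joint}
dH_t=H_t\otimes\sum_{j=1}^{d'}\Big(\beta_j\,dB^j_t+\tfrac12\beta_j\otimes\beta_j\,dt\Big),\qquad
\beta_j(t)=S(X)_{[s,t]}\otimes e_{d+j}\otimes S(X)_{[s,t]}^{-1}.
\end{equation}
For smooth $X$, the product rule shows that this is the Stratonovich signature of $Z$. The It\^o equation \eqref{joint} makes sense for every stream, and each coordinate of $\bZ_I$ is continuous in $X$ in every $L^q$.

\subsection{Noisy systems and their responses}
\begin{definition}[Noisy system]
A \emph{system} consists of maps $V_i:\R^e\to\R^e$ and $U_i:\R^e\to\R^{e'}$, for $1\le i\le d+d'$, which are bounded together with all their derivatives, and a law for the initial state $\xi_0$. It is \emph{noisy} if there are $c>0$ and a finite set $\mathcal B$, made of the fields $V_{d+1},\dots,V_{d+d'}$ and some of their iterated Lie brackets, such that
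\begin{equation}\label{hormander}
\sum_{W\in\mathcal B}\langle W(y),v\rangle^2\ge c|v|^2\qquad(y,v\in\R^e).
\end{equation}
\end{definition}

Fix $m\ge0$, put $T^m=T^m(\R^{e'})$, and let $\bY_I$ be the level $m$ signature of the output over $I$. The pair $(\xi_t,\bY_{[s,t]})$ solves the differential equation driven by $Z$ with vector fields
\begin{equation}\label{extended}
(y,S)\longmapsto\big(V_i(y),\,S\otimes U_i(y)\big).
\end{equation}
For rough $X$ it is defined by the flow transformation of \cite{CDFO}, as in \eqref{joint}. One solves the rough equation driven by $X$ alone and pulls the noise fields back along its flow. One then solves the resulting equation in $B$, in It\^o form, and applies the flow. This gives the Stratonovich solution for smooth $X$, and the result is continuous in $X$ and in the starting point, in every $L^q$.

\begin{definition}[Response]
Let $f:\R^e\to T^m$ be bounded and Borel. The \emph{response} to the stream $X$ is
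\[
F(X)=\E\big[\bY_{[0,1]}\otimes f(\xi_1)\big],
\]
where the expectation is over the independent pair $(\xi_0,B)$.
\end{definition}

If $X$ is random and independent of $(\xi_0,B)$, then $F(X)$ is a conditional expectation given $X$. For $f=1$ it is the conditional expected signature of \cite{LLN}. For $m=0$ and varying $f$ it is the conditional law of $\xi_1$.

On $C_b(\R^e;T^m)$, with the supremum norm, define the operators
\[
\Phi_{[s,t]}f(y)=\E\big[\bY_{[s,t]}\otimes f(\xi_t)\,\big|\,\xi_s=y\big].
\]
Chen's identity and the Markov property show that $\Phi$ is \emph{multiplicative}, that is, $\Phi_{[s,t]}=\Phi_{[s,u]}\Phi_{[u,t]}$ for $s<u<t$.

\section{A universal feature set}\label{features}
\subsection{Sparse sewing}
Given elements $\Psi_I$ of an algebra and a partition $\pi$, let $\Psi^\pi$ be the product of the $\Psi_I$ over the cells $I\in\pi$, from left to right. If each $\Psi_I$ involves $|I|^{-b}$ features, then $\Psi^\pi$ involves $(\prod_{I\in\pi}|I|)^{-b}$. For the uniform partition of mesh $\theta$ this is $\theta^{-b/\theta}$. The next lemma reaches almost the same accuracy at a cost polynomial in $1/\theta$.

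\begin{lemma}[Sparse sewing]\label{sewing}
For each $\theta\in\{\frac12,\frac14,\dots\}$ there is a list $\mathcal P_\theta$ of at most $2\theta^{-4}$ partitions of $[0,1]$, with signs $\epsilon_\pi=\pm1$, such that
\begin{equation}\label{cheap}
\prod_{I\in\pi}|I|\ge\theta^5\qquad(\pi\in\mathcal P_\theta)
\end{equation}
and the following holds. Let $\Phi_I$ and $\Psi_I$ be elements of a unital normed algebra, with $\Phi$ multiplicative. Let $M\ge5$ and put
\[
\mu(I)=\max\big\{1,\ \|\Phi_I\|,\ |I|^{-M}\|\Phi_I-\Psi_I\|\big\}.
\]
Suppose that, for every $k$ and all disjoint intervals $I_1,\dots,I_k$,
\begin{equation}\label{hyp}
\mu(I_1)\cdots\mu(I_k)\le A\,C_0^k .
\end{equation}
Then, with $C$ depending only on $C_0$ and $M$,
\[
\Big\|\Phi_{[0,1]}-\sum_{\pi\in\mathcal P_\theta}\epsilon_\pi\Psi^\pi\Big\|\le C A\,\theta^{M-4}.
\]
\end{lemma}

\begin{proof}
\emph{The expansion.} In this proof endpoints of intervals are multiples of $\theta$, and \emph{scales} are the numbers $\theta,2\theta,4\theta,\dots$. For a scale $\eta\le|I|$, let $\pi(I,\eta)$ be the partition of $I$ whose cells have length $\eta$, except for the last, whose length lies in $[\eta,2\eta)$. Write $\Psi(I,\eta)=\Psi^{\pi(I,\eta)}$, and let $\Psi(\emptyset,\eta)=1$.

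If $2\eta>|I|$ then $\Psi(I,\eta)=\Psi_I$. Otherwise $\pi(I,\eta)$ is obtained from $\pi(I,2\eta)$ by replacing each cell $J$ with the two or three cells of $\pi(J,\eta)$. Call $\Delta(J,\eta)=\Psi(J,\eta)-\Psi_J$ a \emph{defect of scale $\eta$}. Refining one cell at a time, from left to right and from coarse scales to fine ones, gives
\begin{equation}\label{recursion}
\Psi(I,\eta)=\Psi_I+\sum_{\eta\le\eta'\le|I|/2}\ \sum_{J\in\pi(I,2\eta')}\Psi(I_J^-,\eta')\,\Delta(J,\eta')\,\Psi(I_J^+,2\eta').
\end{equation}
Here $\eta'$ runs over scales, and $I_J^-$ and $I_J^+$ are the parts of $I$ to the left and right of $J$. Each is shorter than $I$, and is either empty or of length at least $2\eta'$.

Apply \eqref{recursion} recursively to the two outer factors. This writes $\Psi(I,\eta)$ as a finite sum of \emph{terms}. A term is a product of $k\ge0$ defects and at most $k+1$ factors $\Psi_J$, on intervals that partition $I$. Its \emph{weight} $\sigma$ is the product of the scales of its defects. Writing out each defect as a difference turns the term into $2^k$ signed products $\Psi^\pi$. Since the scale of a defect is at most $\frac12$, we have $2^k\le1/\sigma$.

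\emph{Counting.} We claim that, for every $I$ and $\eta$,
\begin{enumerate}
\item[(a)] the sum of $\sigma^3$ over all terms is at most $2$;
\item[(b)] every partition $\pi$ arising from a term of weight $\sigma$ has $\prod_{J\in\pi}|J|\ge|I|\,\sigma^5$.
\end{enumerate}
Use induction on $|I|$. The partition $\pi(I,2\eta')$ has at most $1/(2\eta')$ cells, so the sum in (a) is at most
\[
1+\sum_{\eta'\le1/2}\frac1{2\eta'}\cdot2\cdot\eta'^3\cdot2\le1+\frac23 .
\]
Claim (b) is clear for the term $\Psi_I$. Any other term has weight $\sigma=\sigma_-\eta'\sigma_+$, where $\sigma_\pm$ are the weights of its left and right parts. The product of its cell lengths is at least $(\eta'\sigma_-^5)\,\eta'^3\,(\eta'\sigma_+^5)=\sigma^5$.

Let $\mathcal P_\theta$ list the signed partitions that arise from the terms of $\Psi([0,1],\theta)$ with $\sigma\ge\theta$. By (a) there are at most $2\theta^{-3}$ such terms, and each gives at most $1/\theta$ partitions. By (b) these satisfy \eqref{cheap}. The list depends only on $\theta$.

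\emph{The discarded terms.} We have $\|\Psi_J\|\le2\mu(J)$. Comparing both parts of a defect with $\Phi_J$, and using multiplicativity, gives
\[
\|\Delta(J,\eta)\|\le C\eta^M\max\Big\{\mu(J),\ \prod_{J'\in\pi(J,\eta)}\mu(J')\Big\}.
\]
Consider a term with defects of scales $\eta_1,\dots,\eta_k$. Apply \eqref{hyp} to the resulting family of at most $4k+1$ disjoint intervals. For some $C_1=C_1(C_0,M)\ge1$, the norm of the term is at most
\[
A\,C_1^{k+1}\sigma^M=A\,C_1\,\sigma^{M-1}\prod_{i=1}^k(C_1\eta_i).
\]
The defects occupy disjoint intervals, so $\sum\eta_i\le1$. Hence at most $C_1$ of the numbers $C_1\eta_i$ exceed $1$, and their product is at most $C_1^{C_1}$. By (a), the terms with $\sigma<\theta$ contribute at most $CA\,\theta^{M-4}\sum\sigma^3\le2CA\,\theta^{M-4}$.

\emph{The uniform partition.} In $\Psi([0,1],\theta)$ write each factor as $\Phi_I+(\Psi_I-\Phi_I)$. Expand the product and merge adjacent factors $\Phi$. By \eqref{hyp},
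\[
\|\Psi([0,1],\theta)-\Phi_{[0,1]}\|\le\sum_{k\ge1}\binom{1/\theta}{k}\theta^{Mk}A\,C_0^{2k+1}\le CA\,\theta^{M-1},
\]
where we have taken $C_0\ge1$. Adding the last two bounds proves the lemma.
\end{proof}

\subsection{Local features}
A \emph{type} is a tuple $(d',\alpha,\kappa,M)$ in which $d'\ge1$, $1/\alpha\ge2$, $\kappa\ge1$ and $M\ge5$ are integers. Given a type, put $\ell=4(M+\kappa)/\alpha$. Let $\mathcal W$ be the set of words of length $1,\dots,\ell$ in $d+d'$ letters, and regard $\bZ_I$ as a random point of $\R^{\mathcal W}$. For $0<h\le1$ put
\[
\rho=h^{\kappa+1},\qquad
\Gamma_h=\big\{z\in\rho\,\mathbb Z^{\mathcal W}:\ |z^w|\le h^{\alpha|w|/2}+\rho\ \text{ for all }w\big\}.
\]
Let $\Lambda(x)=\prod_w(1-|x^w|)_+$. The integer translates of $\Lambda$ sum to $1$.

\begin{definition}[Local features]
The local features of a stream on an interval $I$ of length $h$ are
\[
\varphi_{I,z,j}(X)=\E\Big[\Lambda\Big(\frac{\bZ_I-z}{\rho}\Big)\Big(\frac{\bZ_I-z}{\rho}\Big)^{j}\Big],
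\qquad z\in\Gamma_h,\quad j\in\mathbb N_0^{\mathcal W},\quad |j|<M .
\]
\end{definition}

These are localised moments of the joint signature of $X$ and an auxiliary Brownian motion. No system enters their definition. They are continuous in $X$ and bounded by $1$.

The coordinate $z^w$ takes at most $5$ values if $\alpha|w|/2\ge\kappa+1$, and at most $5h^{-\kappa-1}$ values otherwise. So the number of local features on $I$ is at most
\begin{equation}\label{localcount}
C h^{-b},\qquad b=(\kappa+1)\cdot\#\{w:\ 1\le|w|<2(\kappa+1)/\alpha\}.
\end{equation}
The constant $C$ depends on the whole type, but $b$ does not depend on $M$.

\subsection{Global features}
For a type and $\theta\in\{\frac12,\frac14,\dots\}$, the \emph{block} $\mathcal F_\theta$ lists all products $\prod_{I\in\pi}\varphi_{I,z_I,j_I}$, where $\pi\in\mathcal P_\theta$ and one local feature is chosen on each cell. Repetitions are allowed. Every partition satisfies $\prod_{I\in\pi}(C|I|)\le C^C$ when $C\ge1$. So \eqref{cheap} and \eqref{localcount} give
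\begin{equation}\label{globalcount}
\#\mathcal F_\theta\le\sum_{\pi\in\mathcal P_\theta}\prod_{I\in\pi}C|I|^{-b}\le C'\theta^{-(5b+9)}.
\end{equation}

\begin{definition}[The feature sequence]\label{sequence}
For each type, form a list by concatenating $\mathcal F_{1/2},\mathcal F_{1/4},\dots$. Enumerate the types. The sequence $\phi_1,\phi_2,\dots$ has the $k$-th entry of the $i$-th list at position $2^{i-1}(2k-1)$.
\end{definition}

The sequence depends only on $d$. Each $\phi_j$ is defined on $p$-streams for every $p$, is continuous, and is bounded by $1$.

\section{The expected signature model for noisy systems}\label{model}
Fix a noisy system, a level $m$ and $p\ge1$. Fix a type in which $d'$ is the dimension of the noise, $\alpha\le1/(2p)$, and $\kappa$ is so large that the subelliptic estimate (F3) of Appendix \ref{facts} holds. Constants may depend on the type, on $m$, $p$ and the dimensions, on the data in \eqref{hormander}, and on bounds for finitely many derivatives of the coefficients. They never depend on the stream or the interval.

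\subsection{The response over a short interval}
\begin{definition}
An interval $I$ is \emph{good} for the $p$-stream $X$ if $|S^w(X)_J|\le|J|^{\alpha|w|}$ for all intervals $J\subset I$ and all words with $|w|\le1/\alpha$. Otherwise it is \emph{bad}.
\end{definition}

In the next two lemmas $X$ is smooth, $I=[s,t]$ has length $h$, and the inequalities defining a good interval hold with an extra factor $2$. Rough streams will be reached by a limit.

\begin{lemma}\label{taylor}
Let $\xi_s=y$. Then $\|\bY_I\|_{L^q}\le C_q$ for every $q<\infty$. There are maps $P(y,g)\in\R^e$ and $Q(y,g)\in T^m$, independent of $X$ and $I$, such that $P-y$ and $Q$ are affine in $g\in\R^{\mathcal W}$ with coefficients bounded and continuous in $y$, and the following holds. On an event $\Omega_I$ with $\PP(\Omega_I^c)\le C_qh^q$ for every $q$,
\[
|\bZ_I^w|\le h^{\alpha|w|/2}\quad(w\in\mathcal W),\qquad|\xi_t-y|\le1,
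\]
\[
|\xi_t-P(y,\bZ_I)|+|\bY_I-Q(y,\bZ_I)|\le Ch^{M+\kappa}.
\]
\end{lemma}

\begin{proof}
By (F1), $|S^w(X)_J|\le C_w|J|^{\alpha|w|}$ for all words $w$ and all $J\subset I$. Consider \eqref{joint} on $J$. The component of $\beta_j$ of level $k+1$, and that of $\beta_j\otimes\beta_j$ of level $k+2$, are $O(|J|^{\alpha k})$. Since $\alpha\le\frac12$, Burkholder's inequality and induction on the level give
\begin{equation}\label{moments}
\|\bZ_J^w\|_{L^q}\le C_{w,q}|J|^{\alpha|w|}\qquad(J\subset I).
\end{equation}
By Kolmogorov's criterion, the homogeneous $\alpha/2$-H\"older norm $\Xi$ of $\bZ$ on $I$ has bounded moments of all orders.

Multiply the fields \eqref{extended} by a smooth compactly supported function of $S$ that equals $1$ for $|S-1|\le2$. They become bounded with all derivatives. By (F2) there is $c_0>0$ with the following property. On any $J\subset I$ with $\Xi|J|^{\alpha/2}\le c_0$, a solution started with $S=1$ stays within distance $1$ of its starting point, and so does not feel the cutoff. Cut $I$ into at most $1+(\Xi/c_0)^{2/\alpha}$ such intervals. A product of $k$ elements $1+x_i$ of $T^m$, where the $x_i$ are bounded and have no constant term, has norm $O(k^m)$. Hence $|\bY_I|\le C(1+\Xi)^{2m/\alpha}$, which gives the moment bound.

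Let $(P,Q)$ be the step-$\ell$ Euler approximation started at $(y,1)$. If $h^{\alpha/4}>c_0$, take $\Omega_I=\emptyset$. Otherwise let $\Omega_I$ be the event that $\Xi\le h^{-\alpha/4}$ and $|\bZ_I^w|\le h^{\alpha|w|/2}$ for all $w\in\mathcal W$. Markov's inequality and \eqref{moments} bound $\PP(\Omega_I^c)$. On $\Omega_I$ we have $\Xi h^{\alpha/2}\le h^{\alpha/4}\le c_0$. So $|\xi_t-y|\le1$, and (F2) bounds the Euler error by $Ch^{\alpha\ell/4}=Ch^{M+\kappa}$.
\end{proof}

Put $r_0=e+2M$. Choose a smooth function $\chi$ supported in the unit ball of $\R^e$, with integral $1$ and with vanishing moments of orders $1,\dots,r_0$. Let $\mathcal J_h$ be convolution with $h^{-\kappa e}\chi(\cdot/h^\kappa)$. The next lemma is the only place where \eqref{hormander} is used.

\begin{lemma}\label{smoothing}
$\|\Phi_I-\Phi_I\mathcal J_h\|\le Ch^M$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r(\R^e;T^m)$, $r\in\R$. Put
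\[
\widehat V_if=V_i\cdot\nabla f+U_i\otimes f .
\]
For $v\in I$, let $\mathcal T_v$ be the operator $\Phi_{[s,v]}$ of the system with $B$ removed. It is a composition with a diffeomorphism, followed by multiplication by an invertible matrix function. Cut $I$ into boundedly many pieces on which the cutoff above is inactive, and apply (F2). This bounds the derivatives of the diffeomorphism and of its inverse. It also bounds the matrix function and its inverse, with their derivatives. By the chain rule, duality and interpolation, $\mathcal T_v$ and $\mathcal T_v^{-1}$ are uniformly bounded on each $H^r$. Moreover
\[
W_j(v)=\mathcal T_v\widehat V_{d+j}\mathcal T_v^{-1}
\]
is a real vector field plus a matrix multiplication, with coefficients uniformly bounded in every $C^k$.

Let $f$ be a Schwartz function and put $u(v)=\mathcal T_v\Phi_{[v,t]}f$, which is again Schwartz. We have $\partial_v\mathcal T_v=\mathcal T_v\sum_{i\le d}\dot X^i_v\widehat V_i$. This cancels the terms in $\dot X$ in the backward Kolmogorov equation, leaving
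\[
-\partial_vu=\tfrac12\sum_jW_j(v)^2u,\qquad u(t)=\mathcal T_tf,\qquad u(s)=\Phi_If .
\]
The adjoint of $W_j$ in $H^r$ is $-W_j$ plus a uniformly bounded operator. Therefore
\[
\langle W_j^2u,u\rangle_r\le-\tfrac12\|W_ju\|_r^2+C\|u\|_r^2 .
\]
Apply (F3) to $\mathcal T_v^{-1}u$ and use the bounds on $\mathcal T_v^{\pm1}$. We obtain, for every $r$,
\[
-\partial_v\|u\|_r^2\le-c_r\|u\|_{r+1/\kappa}^2+C_r\|u\|_r^2 .
\]
At index $r$ this gives $\int_s^t\|u(v)\|_{r+1/\kappa}^2\,dv\le C\|f\|_r^2$. At index $r+1/\kappa$ it gives $\|u(s)\|_{r+1/\kappa}\le C\|u(v)\|_{r+1/\kappa}$ for all $v\in I$. Together these yield
\[
\|\Phi_If\|_{r+1/\kappa}\le Ch^{-1/2}\|f\|_r .
\]
Use this on $\kappa(r_0+e)$ equal subintervals of $I$, and then the embedding $H^e\subset L^\infty$:
\begin{equation}\label{negative}
\sup|\Phi_If|\le Ch^{-\kappa(r_0+e)/2}\|f\|_{-r_0}.
\end{equation}
By uniform approximation, \eqref{negative} also holds for continuous $f$ of compact support.

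Now let $f$ be continuous with $|f|\le1$, and fix $y$. Using a cutoff, write $f=f_1+f_2$ with $|f_i|\le1$, where $f_1$ is supported in the ball of radius $4$ about $y$ and $f_2$ vanishes on the ball of radius $3$. The Fourier transform of $\chi$ satisfies $|1-\hat\chi(\zeta)|\le C|\zeta|^{r_0}$, so $\|f_1-\mathcal J_hf_1\|_{-r_0}\le Ch^{\kappa r_0}$. By \eqref{negative},
\[
|\Phi_I(f_1-\mathcal J_hf_1)(y)|\le Ch^{\kappa(r_0-e)/2}\le Ch^M .
\]
The function $f_2-\mathcal J_hf_2$ is bounded by $C$ and vanishes on the ball of radius $2$ about $y$. By Lemma \ref{taylor} its contribution is at most $C\,\E[|\bY_I|;\Omega_I^c]\le Ch^M$.
\end{proof}

\begin{lemma}[Local approximation]\label{local}
There are operators $A_{h,z,j}$ on $C_b(\R^e;T^m)$, given by bounded kernels, independent of the stream and of norm at most $C$, with the following property. For a $p$-stream $X$ and an interval $I$ of length $h$, put
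\[
\Psi_I=\sum_{z\in\Gamma_h}\sum_{|j|<M}\varphi_{I,z,j}(X)\,A_{h,z,j}.
\]
Then $\|\Psi_I\|\le C$. If $I$ is good, then $\|\Phi_I-\Psi_I\|\le Ch^M$ and $\|\bY_I\|_{L^q}\le C_q$.
\end{lemma}

\begin{proof}
Let $|f|\le1$ and define
\[
G_y(g)=Q(y,g)\otimes(\mathcal J_hf)\big(P(y,g)\big),\qquad
A_{h,z,j}f(y)=\frac{\rho^{|j|}}{j!}\,\partial^jG_y(z).
\]
On the set where all $|g^w|\le3$ we have $|\partial^jG_y|\le C_jh^{-\kappa|j|}$. Since $\rho=h^{\kappa+1}$, it follows that $\|A_{h,z,j}\|\le Ch^{|j|}$. By the definition of the local features, $\Psi_If(y)=\E\,\widetilde G_y(\bZ_I)$, where
\[
\widetilde G_y(g)=\sum_{z\in\Gamma_h}\Lambda\Big(\frac{g-z}\rho\Big)\sum_{|j|<M}\frac{\partial^jG_y(z)}{j!}(g-z)^j .
\]
The weights $\Lambda$ sum to at most $1$, so $|\widetilde G_y|\le C$ everywhere and $\|\Psi_I\|\le C$. If $|g^w|\le h^{\alpha|w|/2}$ for all $w$, they sum to exactly $1$, and Taylor's theorem gives
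\[
|G_y(g)-\widetilde G_y(g)|\le C\rho^Mh^{-\kappa M}=Ch^M .
\]

Suppose first that $X$ and $I$ are as in Lemma \ref{taylor}. The function $\mathcal J_hf$ has Lipschitz constant at most $Ch^{-\kappa}$. So on $\Omega_I$,
\[
\big|\bY_I\otimes\mathcal J_hf(\xi_t)-\widetilde G_y(\bZ_I)\big|\le Ch^{-\kappa}h^{M+\kappa}+Ch^M .
\]
The complement of $\Omega_I$ contributes at most $C\,\E[1+|\bY_I|;\Omega_I^c]\le Ch^M$ to the expectation. Thus $\|\Phi_I\mathcal J_h-\Psi_I\|\le Ch^M$, and Lemma \ref{smoothing} removes $\mathcal J_h$.

Finally let $I$ be good for a general $p$-stream. Approximate $X$ by smooth paths in the $1/p'$-H\"older metric, where $p<p'<1/\alpha$. By (F1) the approximations eventually satisfy the inequalities of a good interval with the factor $2$. Both estimates pass to the limit, for each $f$ and $y$.
\end{proof}

\subsection{The approximation theorem}
\begin{theorem}[Superpolynomial approximation]\label{main}
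Let $\phi_1,\phi_2,\dots$ be the sequence of Definition \ref{sequence}. For every noisy system and all $m\ge0$, $p\ge1$ and $s,\gamma>0$, there is a constant $C$ with the following property. For every $D\ge1$ and every bounded Borel $f$ there are $c_1,\dots,c_D\in T^m$ such that, for all $p$-streams $X$,
\begin{equation}\label{mainbound}
\Big|F(X)-\sum_{j=1}^Dc_j\,\phi_j(X)\Big|\le\exp\big(C\,N(X)K(X)^\gamma\big)\,D^{-s}\sup|f| .
\end{equation}
In particular the error is $O(D^{-s})$ uniformly on every bounded set of $p$-streams.

Each $c_j$ is the integral of $f$ against a finite matrix-valued measure, and $\sum_j|c_j|\le CD\sup|f|$. The constant $C$ is uniform over systems of given dimensions with common derivative bounds and common data in \eqref{hormander}.
\end{theorem}

\begin{proof}
Choose $\alpha\le1/(2p)$ with $3\alpha p^2\le\gamma$. Together with $d'$ and $\kappa$, this fixes $b$ in \eqref{localcount}. Then choose $M$ with $M-4\ge s(5b+9)$. Write $K=K(X)$ and $N=N(X)$.

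\emph{Bad intervals are long and few.} By (F1) there is $C_2\ge2$ such that $|S^w(X)_J|\le(C_2\,\omega(J)^{1/p})^{|w|}$ for $|w|\le1/\alpha$. So a bad interval $I$ contains an interval $J$ with
\[
|J|^\alpha<C_2\,\omega(J)^{1/p}\le C_2K|J|^{1/p}.
\]
Put $\tau=(C_2K)^{-2p}$. Since $1/p-\alpha\ge1/(2p)$, we get
\[
|I|\ge|J|>\tau,\qquad\omega(I)\ge C_2^{-p}\tau^{\alpha p}.
\]
Take a partition of $[0,1]$ into $N$ cells with $\omega\le1$ on each. In a disjoint family of bad intervals, fewer than $N$ have a partition point in their interior. By superadditivity, each cell contains at most $C_2^p\tau^{-\alpha p}$ of the others. So the family has at most $\nu=CNK^{2\alpha p^2}$ members.

\emph{The hypothesis of the sewing lemma.} Any interval can be cut into at most $\lceil1/\tau\rceil$ good ones. Chen's identity, H\"older's inequality and the moment bound in Lemma \ref{local} give, for every $I$ and every starting point,
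\begin{equation}\label{growth}
\|\bY_I\|_{L^q}\le C_q\tau^{-m}.
\end{equation}
Let $\Psi$ be as in Lemma \ref{local}. Then $\mu(I)\le C$ for good $I$, and $\mu(I)\le C\tau^{-m-M}$ for bad $I$. Hence \eqref{hyp} holds with a constant $C_0$ independent of $X$ and with
\[
A=\tau^{-(m+M)\nu}\le\exp(CNK^\gamma).
\]

\emph{Conclusion.} Lemma \ref{sewing} approximates $\Phi_{[0,1]}$ by $\sum\epsilon_\pi\Psi^\pi$ with error $CA\theta^{M-4}$. The local features are scalars, so multiplying out gives
\[
\sum_{\pi\in\mathcal P_\theta}\epsilon_\pi\Psi^\pi=\sum_{\phi\in\mathcal F_\theta}\phi(X)\,A_\phi .
\]
Each $A_\phi$ is a signed product of operators $A_{h,z,j}$ and does not depend on $X$. The computation \eqref{globalcount} also shows that $\sum\|A_\phi\|\le C\theta^{-(5b+9)}$.

By \eqref{globalcount} and Definition \ref{sequence}, there is $C_3\ge1$ such that the block $\mathcal F_\theta$ of our type lies among $\phi_1,\dots,\phi_D$ whenever $C_3\theta^{-(5b+9)}\le D$. Take the smallest such $\theta$. Then $\theta^{M-4}\le CD^{-s}$. If there is no such $\theta$, then $D$ is bounded. In that case take all $c_j=0$ and use $\|\Phi_{[0,1]}\|\le AC_0$.

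Apply the operators to $f$ and integrate against the law of $\xi_0$. Since $NK^\gamma\ge1$, constant factors can be absorbed into the exponential. This proves \eqref{mainbound} for continuous $f$. For each $X$ the difference in \eqref{mainbound} is the integral of $f$ against a finite measure, so the bound extends to Borel $f$.
\end{proof}

\begin{remark}
For $m=0$ the theorem gives signed measures $\lambda_1,\dots,\lambda_D$ such that $\sum_j\phi_j(X)\lambda_j$ is within $O(D^{-s})$ of the law of $\xi_1$ in total variation, uniformly on bounded sets of streams.
\end{remark}

\begin{remark}
The features can be replaced by linear forms on the signature, as in the original model. A closed ball of time-augmented $p$-streams is compact in a weaker H\"older metric, and the signature separates its points \cite{BGLY}. By the Stone--Weierstrass argument of \cite{LLN}, each of $\phi_1,\dots,\phi_D$ is within $e^{-D}$, on that ball, of a linear form on a truncated signature. Since $\sum|c_j|\le CD\sup|f|$, the error remains $O(D^{-s})$. So the linear functional of the expected signature model can be found, to accuracy $\varepsilon$, in a subspace of dimension $\varepsilon^{-o(1)}$ that is known in advance.
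\end{remark}

\subsection{Calibration and prediction}
\begin{definition}
A random $p$-stream $X$ is \emph{admissible} if, for some $c,C>0$ and all $x>0$,
\[
\PP(K(X)>x)\le Ce^{-x^c},\qquad\PP(N(X)>x)\le Ce^{-x^{1+c}}.
\]
\end{definition}

\begin{example}
Every law on a bounded set of $p$-streams is admissible, for any $p$. So is fractional Brownian motion with $H>1/4$, for suitable $p$. Its H\"older norm has Gaussian tails \cite[Chapter 15]{FV}. The bound on $N$ follows from (F4) if $H\le1/2$, and from $N\le\lceil K^p\rceil$ with $p<2$ if $H>1/2$. Adjoining time as a coordinate changes $K$ and $N$ by bounded factors.
\end{example}

Let $R$ be a real random variable such that $\E[R\mid X]$ is a coordinate $F_0(X)$ of a response, and $\E[R^4\mid X]\le CK(X)^C$. By \eqref{growth}, any coordinate of the output signature $\bY_{[0,1]}$ qualifies. Given $n$ independent copies of $(X,R)$, fit $R$ by least squares on $\phi_1(X),\dots,\phi_D(X)$. Let $\widehat F$ be the fitted function, clipped to $[-L_n,L_n]$ with $L_n=\exp\sqrt{\log n}$.

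\begin{theorem}[Almost parametric rate]\label{regression}
Let $0<\delta<1$ and $D=\lceil n^\delta\rceil$. For every noisy system and every admissible input,
\[
\E\int|\widehat F-F_0|^2\,d\PP_X\le n^{-1+\delta+o(1)}.
\]
\end{theorem}

\begin{proof}
Choose $a\in(\frac1{1+c},1)$ and $\gamma>0$ with $a+2\gamma/c<1$. Let
\[
\mathcal G=\big\{X:\ K(X)\le(\log n)^{2/c},\ N(X)\le(\log n)^a\big\}.
\]
Then $\PP(X\notin\mathcal G)$ decays faster than any power of $n$. For large $n$, the exponential in \eqref{mainbound} is at most $n$ on $\mathcal G$. Taking $s=2/\delta$, we find a combination of $\phi_1,\dots,\phi_D$ within $C/n$ of $F_0$ on $\mathcal G$. Also $\E[R^2\mid X]\le L_n^2$ on $\mathcal G$ for large $n$.

Condition on the event that all $n$ training inputs and an independent test input lie in $\mathcal G$. The pairs remain independent and identically distributed, with the same regression function. Apply (F5) to the finite-dimensional covariate $(\phi_1,\dots,\phi_D,F_0)(X)$. The conditional risk is at most
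\[
CL_n^2\,\frac{D\log n}{n}+\frac C{n^2}=n^{-1+\delta+o(1)}.
\]
The complementary event has probability at most $(n+1)\PP(X\notin\mathcal G)$. Since $|\widehat F|\le L_n$ and $\E F_0(X)^4<\infty$, the Cauchy--Schwarz inequality shows that its contribution is $o(1/n)$.
\end{proof}

The estimator uses no information about the system or the roughness of the input. The exponent $1$ cannot be exceeded, since estimating $a$ from $Y_1$ when $dY=a\,dt+dB$ is a Gaussian location problem.

\begin{remark}
The theorem also covers prediction of future statistics. Let $X=(t,W)$ with $W$ a Brownian motion, and let $R$ be a coordinate of the output signature over $[1,2]$. By the Markov property, $\E[R\mid X_{[0,1]}]=\E[f(\xi_1)\mid X_{[0,1]}]$ for a bounded $f$, and the conditional moments of $R$ are bounded.
\end{remark}

\section{Examples}\label{examples}
In this section $X=(t,W)$, where $W$ is a real Brownian motion, and distances are in $L^2$ of Wiener measure. Put $a_x=\exp(-(\log x)^2)$, so that $\sup_{x\ge1}a_xx^r<\infty$ for every $r$. A family of systems and functions $f$ is \emph{bounded} if each derivative of its coefficients and of $f$ is bounded uniformly over the family.

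\subsection{Systems without noise}
The following argument is a dimension count of the kind used by Barron \cite{Bar}.

\begin{proposition}
There is a bounded family of systems without noise, with $e=2$, such that for large $D$ every $D$-dimensional subspace of $L^2$ is at distance at least $\exp(-C(\log\log D)^4)$ from one of their responses. On this family, every estimator that is linear in $n$ observed responses has worst-case risk at least $\exp(-C(\log\log n)^4)$.
\end{proposition}

\begin{proof}
For $k\ge3$ and $\eta\in\{0,1\}^k$, start the state $\xi=(\xi^{(1)},\xi^{(2)})$ at $0$ and let
\[
d\xi^{(1)}=dt,\qquad d\xi^{(2)}=a_k\sum_{j=1}^k\eta_j\sqrt2\cos(\pi j\xi^{(1)})\,dW .
\]
Take $m=0$ and $f(y)=a_\lambda\cos(\lambda y_2)$ with $\lambda=k/a_k$. This family is bounded. The response is $a_\lambda\cos(k\,\eta\cdot g)$, where $g_1,\dots,g_k$ are independent standard Gaussian variables.

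The Gram matrix of the $2^k$ functions $\cos(k\,\eta\cdot g)$ has diagonal entries at least $\frac12$, and its other entries lie in $[0,e^{-k^2/2}]$. So its eigenvalues are at least $\frac12-2^ke^{-k^2/2}\ge\frac14$. The sum of the squared distances of these functions to a subspace of dimension at most $2^{k-1}$ is at least the sum of the $2^{k-1}$ smallest eigenvalues. Thus the mean over $\eta$ of the squared distance of the response is at least $a_\lambda^2/8$. Take $k=\lceil\log_2D\rceil+1$ and use $\log\lambda=\log k+(\log k)^2$.

Given the training inputs, an estimator that is linear in the responses lies in a subspace of dimension at most $n$ which does not depend on $\eta$. The same averaged bound therefore applies to it.
\end{proof}

This covers kernel ridge regression and Gaussian process regression with any fixed kernel. None of them attains a polynomial rate on this family.

\subsection{Truncation by level}
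\begin{proposition}
There is a bounded family of noisy systems, all with $\xi=B$, such that for large $L$ the span of the signature coordinates of $X$ up to level $L$ is at distance at least $\exp(-C(\log L)^2)$ from one of their responses.
\end{proposition}

\begin{proof}
Let $dY=a_k\cos(k\xi)\,dW$ and $\xi_0=0$. Then
\[
\E[Y_1-Y_0\mid X]=a_k\int_0^1e^{-k^2t/2}\,dW_t .
\]
A signature coordinate of level at most $L$ is a combination of iterated It\^o integrals of length at most $L$. So its first Wiener chaos component has a polynomial kernel of degree less than $L$.

The function $e^{-k^2t/2}$ has squared norm at least $1/(2k^2)$ in $L^2[0,1]$. The orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. Hence the projection of this function on polynomials of degree less than $L$ has squared norm at most $4L^2/k^4$. For $k=4L$ this equals $1/(4k^2)$, and the distance is at least $a_k/(2k)$.
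\end{proof}

There are $D=2^{L+1}-1$ such coordinates, so truncation by level gives no power of $1/D$ on this family. The features of Definition \ref{sequence} give every power.

\appendix
\section{Results used from the literature}\label{facts}
\begin{enumerate}
\item[(F1)] \emph{Extension} (\cite{Lyons}; \cite[Chapter 9]{FV}). A weakly geometric $p$-rough path with control $\omega$ satisfies $|S^w(X)_I|\le C_{p,w}\,\omega(I)^{|w|/p}$ for every word $w$. Its extension to any fixed level is continuous in the H\"older rough path metrics.

\item[(F2)] \emph{Rough differential equations} (\cite[Chapters 10, 11, 17]{FV}). Let vector fields $V_i$ be bounded with all derivatives. Let the driver $Z$ be a weakly geometric $p$-rough path whose $p$-variation on $I$ is $v\le1$. Then the solution moves by at most $Cv$. For $\ell>p$, its final value differs by at most $Cv^\ell$ from the Euler approximation
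\[
y+\sum_{1\le k\le\ell}\ \sum_{w=i_1\dots i_k}(V_{i_1}\cdots V_{i_k}\mathrm{id})(y)\,S^w(Z)_I .
\]
The flow consists of diffeomorphisms. Their derivatives of each positive order, and those of their inverses, are bounded by constants and depend continuously on the driver. The constants depend only on $p$, the order, the dimensions and finitely many derivative bounds. For the Stratonovich lift of a continuous semimartingale, the solution is the Stratonovich solution.

\item[(F3)] \emph{The subelliptic estimate} (\cite{Hor,Kohn}). Under \eqref{hormander} there is an integer $\kappa$, depending only on the lengths of the brackets, such that for all $r\in\R$ and all Schwartz functions $u$,
\[
\|u\|_{r+1/\kappa}^2\le C_r\Big(\sum_{j=1}^{d'}\|V_{d+j}\cdot\nabla u\|_r^2+\|u\|_r^2\Big).
\]
The usual statement is local, with $r=0$. A uniform partition of unity makes it global, and commuting with $(1-\Delta)^{r/2}$ gives every $r$.

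\item[(F4)] \emph{Tails of $N$} (\cite{CLL}). For fractional Brownian motion with $\frac14<H\le\frac12$ there are $p>1/H$ and $q<2$ such that $\PP(N(X)>x)\le C\exp(-cx^{2/q})$.

\item[(F5)] \emph{Least squares} (\cite[Theorem 11.3]{GKKW}). Suppose that a regression function $F_0$ is bounded by $L$ and the conditional variance by $L^2$. The least squares estimator over a $D$-dimensional linear space $\mathcal V$, clipped to $[-L,L]$, has risk at most
\[
CL^2\,\frac{(1+\log n)D}{n}+8\inf_{g\in\mathcal V}\int|g-F_0|^2\,d\PP_X ,
\]
where $C$ is an absolute constant.
\end{enumerate}

\end{document}
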